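\documentclass[10pt, reqno, oneside]{amsart}
\usepackage{amssymb, natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem*{remarks}{Remarks}
\numberwithin{equation}{section}
\newcommand{\ev}{\mathrm{E}}
\newcommand{\G}{\mathfrak{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Bin}{Bin}

\begin{document}

\title[The size of permutation tests]{The size of permutation tests\\ with heterogeneous clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
I study the worst-case size of the comparison-of-means permutation test when the data are $q$ independent, symmetric, and arbitrarily heterogeneous cluster-level statistics. Hagemann (2025) found this size for the most extreme critical value. I bound it at every critical value and find the leading term of the size distortion, including its constant. With equally many treated and control clusters, a test of nominal level $p<1/2$ has size $p+(1+o(1))z_p\phi(z_p)(\log q)/q$. For fixed $q$, I determine exactly how far the most extreme critical value can be lowered without changing the size, and I give valid level adjustments in closed form. Several previously simulated adjustments are shown to over-reject.
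\end{abstract}

\maketitle

\section{Introduction}
Many policies are assigned to entire states, schools, or firms. Their effects have to be inferred from comparisons between clusters that can differ greatly in size and variability. An appealing strategy is to compute one estimate from each cluster and to permute the treatment labels of these estimates. Because heterogeneous estimates are not exchangeable, the resulting test is not exact. \citet{hag25} shows that it can nevertheless be used at a reduced nominal level. His Theorem~2.1 considers $q_1$ treated and $q_0$ control variables that are independent and symmetric about a common center. It states that the test which rejects only at the smallest possible $p$-value has size $2^{-(q_1\wedge q_0)}$. He leaves open the theoretical problem of finding the largest valid nominal level and approximates that level for normal variables by simulation.

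The main result of this paper covers every critical value. I give a finite-sample bound on the size that requires no moments and no restrictions on the scales. I then find the exact leading term of the size distortion whenever $q=q_1+q_0$ grows and $q_1/q_0\to1$. In balanced designs the distortion is an explicit constant times $(\log q)/q$. This determines the largest valid nominal level to second order. If instead $q_1/q_0\to c<1$, the limiting size at a small nominal level $p$ is $p^{c+o(1)}$. For fixed $q$, I show that Hagemann's identity holds for exactly the $\lceil (q_1\vee q_0)/2\rceil$ most extreme critical values, and I give adjusted levels in closed form. Analytical guarantees turn out to matter: for example, the simulated adjustment for a 5\% test with twelve clusters per group has size at least 6.25\%.

Earlier results on this test at conventional critical values rely on a normal approximation to the comparison of means. \citet{romano90} shows that the test is asymptotically valid for two iid samples of about equal size; see also \citet{cr13}. \citet{kashlak22} gives Berry--Esseen-type bounds for iid samples with third moments. The closest result is \citet[Corollary~3.4]{hag19}, which allows for heterogeneous clusters. It requires uniformly bounded moments of order greater than two and an average variance bounded away from zero, and it gives no rate. Here a few clusters may dominate the rest, so the comparison of means need not be close to normal. Among other approaches, \citet{im16} use Student critical values for normal cluster-level statistics, and \citet{crs17} use sign changes, which in the present problem requires pairing clusters. \citet{sdt26} prove finite-sample validity for binary outcomes when treatment is randomly assigned.

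My proofs view relabeling as a random walk on the signs of the data. The idea of combining the eigenvalues of such an operator with hypercontractivity is due to \citet{kr11}, who study its analogue on the sphere. The sharp constant requires an additional argument and a least favorable construction.

Throughout, $a\wedge b$ and $a\vee b$ are the minimum and maximum of $a$ and $b$. The standard normal distribution function and density are $\Phi$ and $\phi$, and $z_p=\Phi^{-1}(1-p)$. Logarithms are natural. Proofs are in the appendix.

\section{Size with heterogeneous symmetric variables}\label{s:sym}
This section contains the main results. Let $X=(X_1,\dots,X_q)$ consist of $q_1\ge1$ treated entries followed by $q_0\ge1$ control entries, and let
\[
T(x)=\frac1{q_1}\sum_{k\le q_1}x_k-\frac1{q_0}\sum_{k>q_1}x_k .
\]
Let $\G$ contain one permutation for each of the $\binom q{q_1}$ ways of choosing the treated sample. Write $T^{(1)}(X,\G)\le\dots\le T^{(|\G|)}(X,\G)$ for the ordered values of $T(gX)$ and
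\[
\hat p(X)=\frac1{|\G|}\sum_{g\in\G}1\{T(gX)\ge T(X)\}
\]
for the $p$-value. Then $T(X)>T^{(|\G|-j)}(X,\G)$ if and only if $\hat p(X)\le j/|\G|$.

The null model of \citet{hag25} is
\begin{equation}\label{eq:model}
X_k=\mu+\sigma_kZ_k,\qquad \mu\in\mathbb R,\quad\sigma_k>0,
\end{equation}
where the $Z_k$ are iid copies of a continuous variable $Z$ that is symmetric about zero. More generally, call $X$ \emph{sign symmetric} if, for some $\mu$, changing the signs of any entries of $(X_k-\mu)_{k\le q}$ leaves the distribution of that vector unchanged. This allows a different symmetric distribution for each entry, as well as dependent random scales. The size of the test with nominal level $p$ is
\[
S(p)=\sup\bigl\{P(\hat p(X)\le p): X\text{ sign symmetric}\bigr\}.
\]
By Lemma~\ref{l:reduce}, the supremum is attained within \eqref{eq:model} for some $Z$ and $\sigma_1,\dots,\sigma_q$. Hence $S(p)$ is also the size in \eqref{eq:model} when the distribution of $Z$ is unknown. Define
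\[
d=|q_1-q_0|,\qquad \eta=\frac{1+d}q,\qquad \ell=\log\frac1\eta,\qquad
\Delta(p)=\phi(z_p)\,\frac{d\sqrt{2\ell}+z_p\ell}{q}.
\]
Note that $\eta\to0$ if and only if $q\to\infty$ and $q_1/q_0\to1$.

\begin{theorem}[Size at every critical value]\label{t:main}
\textup{(i)} For all $q_1,q_0\ge1$ and $p\in(0,1)$,
\[
S(p)\le p+\frac{d\sqrt\ell+2\ell}{q}+10\eta .
\]
\textup{(ii)} If $\eta\to0$, then, uniformly over $p$ in compact subsets of $(0,1/2)$,
\[
S(p)=p+\bigl(1+o(1)\bigr)\Delta(p).
\]
\end{theorem}

Inverting the expansion gives the best possible adjustment.

\begin{corollary}[Largest valid nominal level]\label{c:level}
Fix $\alpha\in(0,1/2)$ and let $\alpha^*=\sup\{p:S(p)\le\alpha\}$. If $\eta\to0$, then $\alpha^*=\alpha-(1+o(1))\Delta(\alpha)$. In particular, if $q_1=q_0$,
\[
\alpha^*=\alpha-\bigl(1+o(1)\bigr)z_\alpha\phi(z_\alpha)\frac{\log q}q .
\]
\end{corollary}

An informal explanation of $\Delta$ is as follows. If $\mu$ were known, sign changes about $\mu$ would give an exact test. Let $y$ be the self-normalized sum of all $X_k-\mu$. Relative to the standardized sign-change distribution, the permutation distribution is shifted by about $dy/q$ and its variance is reduced by about $y^2/q$. Usually $y$ is of order one. However, the scales can be arranged so that the samples at the edge of the rejection region are the rare ones with $|y|\approx\sqrt{2\ell}$.

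The distortion does not vanish in designs that remain unbalanced. The next result identifies its exponent for small $p$.

\begin{theorem}[Size in unbalanced designs]\label{t:unbal}
Let $q\to\infty$ and $(q_1\wedge q_0)/(q_1\vee q_0)\to c\in(0,1)$. For every $p\in(0,1/2)$,
\[
1-\Phi(z_p\sqrt c)\le\liminf S(p)\le\limsup S(p)\le2p^{c}.
\]
Both bounds are $p^{c+o(1)}$ as $p\to0$.
\end{theorem}

The lower bound follows from \citet{romano90} and uses only one variance per group. The upper bound shows that arbitrary heterogeneity does not worsen the exponent.

I now turn to small $q$. The case $j=1$ of the following result is Theorem~2.1 of \citet{hag25}.

\begin{theorem}[Exact size at extreme critical values]\label{t:top}
Consider \eqref{eq:model} with any fixed continuous symmetric $Z$, and let $1\le j<|\G|$. Then
\[
\sup_{\mu,\sigma_1,\dots,\sigma_q}P\bigl(T(X)>T^{(|\G|-j)}(X,\G)\bigr)=\frac1{2^{q_1\wedge q_0}}
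\quad\text{if and only if}\quad j\le\Bigl\lceil\frac{q_1\vee q_0}2\Bigr\rceil .
\]
For these $j$, it is also true that $S(j/|\G|)=2^{-(q_1\wedge q_0)}$.
\end{theorem}

The nominal level in Hagemann's theorem can therefore be multiplied by $\lceil(q_1\vee q_0)/2\rceil$ at no cost in size. Beyond this range, the constants in Theorem~\ref{t:main}(i) are too large to be useful for small $q$. The next bound has a slower rate but much better constants. Let $\nu=1/(2q-2)$ if $d=0$ and $\nu=\sqrt{1+d^2}/(q-1)$ otherwise.

\begin{proposition}[Closed-form adjustment]\label{p:closed}
If $\nu<\alpha\le1/2$, then $S(p_0(\alpha))\le\alpha$, where
\[
p_0(\alpha)=\begin{cases}(\alpha-\nu)/2,&\alpha\le2\nu,\\ \bigl(\sqrt\alpha-\sqrt{\nu/2}\,\bigr)^2,&\alpha>2\nu.\end{cases}
\]
\end{proposition}

\begin{remarks}
(i) The proof of Theorem~\ref{t:top} also shows that, for every $Z$ in \eqref{eq:model} and $1\le r\le q_1\wedge q_0$,
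\begin{equation}\label{eq:lower}
\sup_{\sigma_1,\dots,\sigma_q}P\bigl(\hat p(X)\le\pi_r\bigr)\ge2^{-r},\qquad\text{where }\pi_r=\prod_{i=0}^{r-1}\frac{(q_1\wedge q_0)-i}{q-i}.
\end{equation}

(ii) All upper bounds apply to normal variables. The least favorable $Z$ in Theorem~\ref{t:main}(ii) depends on $q$ and is close to a two-point variable, and I do not know whether the logarithms are needed under normality. Apart from the logarithms, the order of a bound that is uniform in $p$ cannot be improved for any $Z$. Indeed, \eqref{eq:lower} with $r=2$ gives a distortion of at least $1/4-\pi_2\ge\eta/4$.

(iii) Tests in the other direction use $\hat p(-X)$. The two-sided test that rejects if $\hat p(X)\wedge\hat p(-X)\le p$ has size at most $2S(p)$.
\end{remarks}

\section{Size with heterogeneous clusters}
This section transfers the results to a fixed number of large clusters. Suppose cluster $k$ yields an estimate $\hat\theta_{n,k}$ of $\theta_1$ if it is treated and of $\theta_0$ if it is not. In a difference-in-differences design, for instance, $\hat\theta_{n,k}$ is the coefficient on the post-intervention dummy in a regression that uses only cluster $k$. The hypothesis is $H_0\colon\theta_1=\theta_0$. I assume that, as the sample size $n$ grows,
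\begin{equation}\label{eq:conv}
\sqrt n\bigl(\hat\theta_{n,k}-\theta_{1\{k\le q_1\}}\bigr)_{k\le q}\rightsquigarrow X,
\end{equation}
where the entries of $X$ are independent, continuous, and symmetric about zero. They need not be normal or belong to a common scale family.

\begin{theorem}[Size and consistency]\label{t:cluster}
Suppose \eqref{eq:conv} holds and $p\in(0,1)$. If $\theta_1=\theta_0$, then
\[
\lim_{n\to\infty}P\bigl(\hat p(\hat\theta_n)\le p\bigr)\le S(p),
\]
with equality for some $X$. If $\theta_1>\theta_0$ and $p\ge1/|\G|$, then $P(\hat p(\hat\theta_n)\le p)\to1$.
\end{theorem}

The passage to the limit is the same as in \citet{crs17} and \citet{hag25}. What is new is that $p$ can now be chosen without simulation. For an $\alpha$-level test one may use $p=p_0(\alpha)$ if $\nu<\alpha\le 1/2$, or $p=\lceil(q_1\vee q_0)/2\rceil/|\G|$ if $\alpha\ge2^{-(q_1\wedge q_0)}$, whichever is larger.

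\section{Numerical results}
This section evaluates the bounds. All new numbers come from the formulas above.

\begin{example}[Simulated adjustments]
\citet[Table~1 of the arXiv version]{hag25} reports nominal levels $\bar\alpha$ that are meant to give size at most $\alpha$ for heterogeneous normal variables. He cautions that his search over variances is not exhaustive. By \eqref{eq:lower}, an entry fails whenever $\pi_r\le\bar\alpha$ and $2^{-r}>\alpha$ for some $r$. Table~\ref{tb:fail} lists examples. In each of them, the over-rejection occurs when $r$ clusters from the smaller group are far more variable than all other clusters.
\end{example}

\begin{table}[ht]
\caption{Simulated levels $\bar\alpha$ that over-reject under normality ($\pi_r$ rounded up).}\label{tb:fail}
\begin{tabular}{ccccccc}\hline
$\alpha$&$q_1$&$q_0$&$\bar\alpha$&$r$&$\pi_r$&size is at least\\\hline
.10&12&7&.0420&3&.0362&.1250\\
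.05&9&5&.0113&4&.0050&.0625\\
.05&12&12&.0491&4&.0466&.0625\\
.025&8&8&.0153&5&.0129&.0312\\
.01&7&7&.0026&6&.0024&.0156\\
.005&12&12&.0033&7&.0023&.0078\\\hline
\end{tabular}
\end{table}

\begin{example}[Valid adjustments]
Table~\ref{tb:valid} gives the larger of the levels from Theorem~\ref{t:top} and Proposition~\ref{p:closed} in balanced designs. They are valid for all sign-symmetric data. They are lower bounds on $\alpha^*$ and are in general conservative. The exact value of $\alpha^*$ for general fixed $q$ remains open.
\end{example}

\begin{table}[ht]
\caption{Nominal levels $p$ with $S(p)\le\alpha$ (decimals rounded down).}\label{tb:valid}
\begin{tabular}{lccccccc}\hline
$q_1=q_0$&4&5&6&8&12&25&50\\\hline
$\alpha=.10$&2/70&.0222&.0273&.0350&.0449&.0599&.0707\\
$\alpha=.05$&--&3/252&3/924&.0083&.0142&.0231&.0300\\\hline
\end{tabular}
\end{table}

\appendix
\section{Proofs}
Exchanging the two samples and negating the data does not change $\hat p$. I therefore assume $q_1\le q_0$ and put $\rho=d/q$. Products of vectors are entrywise. Let $\tau_k=1$ for $k\le q_1$ and $\tau_k=-1$ otherwise. Let $\tau^*$ be a uniformly random rearrangement of $\tau$, and let $\eps$ be independent of $\tau^*$ and uniform on the cube $\{-1,1\}^q$. Call $a\in(0,\infty)^q$ \emph{generic} if $f(\eps)=\sum_ka_k\eps_k$ is one-to-one on the cube. Relabelings are ranked in the same way by $T$ and by $\sum_k\tau^*_kx_k$, so
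\begin{equation}\label{eq:pa}
\hat p_a(\eps):=\hat p(\tau a\eps)=P\bigl(f(\tau^*\tau\eps)\ge f(\eps)\mid\eps\bigr).
\end{equation}

\begin{lemma}\label{l:reduce}
$S(p)$ is the maximum of $P(\hat p_a(\eps)\le p)$ over generic $a$. It is attained within \eqref{eq:model}.
\end{lemma}

\begin{proof}
By location invariance, take $\mu=0$. Conditionally on $(|X_k|)_k=a$, a sign-symmetric $X$ is distributed as $\tau a\eps$. The set $\{x:\hat p(x)\le p\}$ is open because each set $\{x:T(gx)\ge T(x)\}$ is closed. A sufficiently small perturbation of $a$ therefore cannot decrease $P(\hat p(\tau a\eps)\le p)$. This probability takes finitely many values and generic vectors are dense in $[0,\infty)^q$, which proves the first claim. For the second, let $(\sigma_k)_k$ be a maximizing $a$ and let $Z$ be uniform on $\{z:1\le|z|\le1+\zeta\}$ for small $\zeta>0$.
\end{proof}

For functions $h$ on the cube, put $\|h\|^2=\ev h(\eps)^2$ and $Kh(\eps)=\ev(h(\tau^*\tau\eps)\mid\eps)$. The functions $\chi_I(\eps)=\prod_{k\in I}\eps_k$ form an orthonormal basis, and
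\begin{equation}\label{eq:eig}
K\chi_I(\eps)=\kappa_{|I|}\chi_I(\tau\eps),\qquad\text{where }\kappa_j=\ev\,\tau^*_1\cdots\tau^*_j .
\end{equation}
For $1\le i\le q/2$, let $\lambda_i=\max_{i\le j\le q-i}|\kappa_j|$.

\begin{lemma}\label{l:eig}
We have $\kappa_1=-\rho$, $\kappa_2=\rho^2-(1-\rho^2)/(q-1)$, and
\[
\lambda_1\le\frac{\sqrt{1+d^2}}{q-1},\qquad \lambda_i\le\frac{|\kappa_i|+|\kappa_{i+1}|}{\sqrt{1-\rho^2}} .
\]
If $\eta\le1/10$, then $\lambda_3\le8\eta^2$.
\end{lemma}

\begin{proof}
Multiply $\sum_k\tau^*_k=-d$ by $\tau^*_1\cdots\tau^*_j$ and take expectations. This gives the Krawtchouk recurrence
\begin{equation}\label{eq:rec}
-d\kappa_j=j\kappa_{j-1}+(q-j)\kappa_{j+1},\qquad\kappa_0=1,
\end{equation}
and hence $\kappa_1$ and $\kappa_2$. As in Sonin's method for orthogonal polynomials, consider
\[
U_j=\kappa_j^2+2\rho\kappa_j\kappa_{j+1}+\kappa_{j+1}^2=(1-\rho^2)\kappa_j^2+(\kappa_{j+1}+\rho\kappa_j)^2 .
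\]
By \eqref{eq:rec}, $U_j-U_{j-1}=-(1-2j/q)(\kappa_{j+1}-\kappa_{j-1})^2\le0$ for $1\le j\le q/2$. Also $|\kappa_{q-j}|=|\kappa_j|$ because $\prod_k\tau_k^*$ is constant. Thus $\lambda_i^2\le U_i/(1-\rho^2)$. Both displayed bounds follow, since $U_1/(1-\rho^2)=\rho^2+(1-\rho^2)/(q-1)^2$.

If $\eta\le1/10$, then $q\ge10$, $\rho/q\le\eta^2/4$, and $|\kappa_2|\le10\eta/9$. Now \eqref{eq:rec} gives $|\kappa_3|\le\frac54(\rho|\kappa_2|+2\rho/q)\le2.1\eta^2$ and $|\kappa_4|\le\frac{10}7(\rho|\kappa_3|+3|\kappa_2|/q)\le5.1\eta^2$. Hence $\lambda_3\le8\eta^2$.
\end{proof}

I use three standard inequalities. Let $L$ be a linear form, $Q$ a polynomial of degree two, and $M$ a symmetric matrix with Frobenius norm $|M|_F$ and operator norm $|M|_{\rm op}$. For $\ell\ge2$ and an absolute constant $C$,
\begin{gather}
P\bigl(|L(\eps)|>\|L\|\sqrt{2\ell}\bigr)\le2\eta,\qquad P\bigl(|Q(\eps)|>e\ell\|Q\|\bigr)\le\eta,\label{eq:tails}\\
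P\bigl(|\eps^\top M\eps-\tr M|>C(|M|_F\sqrt\ell+|M|_{\rm op}\ell)\bigr)\le2\eta.\label{eq:hw}
\end{gather}
The first is Hoeffding's inequality. The second follows from Markov's inequality and the hypercontractive bound $(\ev|Q|^\ell)^{1/\ell}\le(\ell-1)\|Q\|$ \citep[Theorem~9.21]{od14}. The third is the Hanson--Wright inequality \citep[Theorem~1.1]{rv13}.

I also need a standard fact about nondecreasing functions $F$ from the cube to $\{0,1\}$. Write $\hat F(I)=\ev F\chi_I$. The discrete derivatives of $F$ take values in $\{0,1/2\}$, so $\sum_I|I|\hat F(I)^2=\frac12\sum_k\hat F(\{k\})\le\sqrt q/4$. Consequently,
\begin{equation}\label{eq:high}
\sum_{|I|>q/2}\hat F(I)^2\le q^{-1/2}.
\end{equation}

Finally, $\prod_k\tau^*_k\tau_k=1$, so $K$ acts separately on the two \emph{parity classes} $\{\prod_k\eps_k=1\}$ and $\{\prod_k\eps_k=-1\}$. Let $\Omega$ be either class and let $P_\Omega\le2P$ be the uniform distribution on it. Under $P_\Omega$, any $q-1$ coordinates are independent uniform signs. Choosing one set $I$ from each complementary pair gives an orthonormal basis of functions $\chi_I$ on $\Omega$. For generic $a$ and $u\in[0,1]$, let $H_u$ consist of the $\lfloor u|\Omega|\rfloor$ points of $\Omega$ with the largest values of $f$. By \eqref{eq:pa},
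\begin{equation}\label{eq:sandwich}
\hat p_a\le K1_{H_u}\ \text{ on }H_u,\qquad \hat p_a>K1_{H_u}\ \text{ on }\Omega\setminus H_u .
\end{equation}
The second inequality is strict because $\tau^*=\tau$ has positive probability.

\begin{proof}[Proof of Theorem~\ref{t:main}\textup{(i)}]
The claim is trivial unless $\eta\le1/10$, in which case $q\ge10$ and $\ell>2$. On $\Omega$, expand
\begin{equation}\label{eq:expand}
1_{H_u}=P_\Omega(H_u)+L+Q+h,\qquad L(\eps)=b^\top\eps,\quad Q(\eps)=\tfrac12\eps^\top M\eps .
\end{equation}
Here $M$ is symmetric with zero diagonal, and $h$ is spanned by the $\chi_I$ with $3\le|I|\le q-3$. Regard $L$ and $Q$ as polynomials on the whole cube. Parseval's identity gives $\|L\|^2+\|Q\|^2+\ev_\Omega h^2\le1/4$. With $y=\tau\eps$, \eqref{eq:eig} yields
\begin{equation}\label{eq:Kexpand}
K1_{H_u}(\eps)=P_\Omega(H_u)-\rho L(y)+\kappa_2Q(y)+Kh(\eps).
\end{equation}
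By Lemma~\ref{l:eig} and Chebyshev's inequality, $P_\Omega(|Kh|>\eta)\le16\eta^2\le2\eta$. Since $y$ is uniform under $P$, \eqref{eq:tails} then shows that
\begin{equation}\label{eq:good}
|L(y)|\le\sqrt\ell,\qquad|Q(y)|\le e\ell/2,\qquad|Kh(\eps)|\le\eta
\end{equation}
outside a set of $P_\Omega$-probability at most $8\eta$. From $|\kappa_2|\le\rho^2\vee(q-1)^{-1}$ and $\eta\ell\le1/e$ we get $|\kappa_2|e\ell/2\le2\ell/q+\eta/2$. Also $|P_\Omega(H_u)-u|\le2^{1-q}\le\eta/2$. Therefore
\begin{equation}\label{eq:dev}
P_\Omega\bigl(|K1_{H_u}-u|>D\bigr)\le8\eta,\qquad\text{where }D=\rho\sqrt\ell+2\ell/q+2\eta .
\end{equation}
Take $u=p+D$. If $u>1$ there is nothing to prove. Otherwise \eqref{eq:sandwich} and \eqref{eq:dev} give $P_\Omega(\hat p_a\le p)\le p+D+8\eta$. Average over the two parity classes and apply Lemma~\ref{l:reduce}.
\end{proof}

By compactness, it suffices to prove part (ii) along sequences with $\eta\to0$ and $p\to p_\infty\in(0,1/2)$. Until the end of that proof, limits are along such a sequence, $z=z_{p_\infty}>0$, and $\Delta=\Delta(p_\infty)$. Constants may depend on $p_\infty$ and on a fixed number $\gamma>0$. Note that $\Delta(p)/\Delta\to1$, $\eta=o(\Delta)$, and $\Delta+D=O(\eta\ell)$. I say that a statement holds \emph{typically} if it fails with probability $O(\eta)$. Because $\kappa_2=-1/q+O(\eta^2)$, \eqref{eq:Kexpand} and \eqref{eq:good} show that typically
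\begin{equation}\label{eq:master}
K1_{H_u}(\eps)=u-\rho L(y)-Q(y)/q+O(\eta).
\end{equation}

The next lemma gives the sharp size of the two middle terms. Its treatment of the linear term follows the bound on degree-one Fourier weight in \citet{kkmo07}.

\begin{lemma}\label{l:sharp}
Take any sequence of generic vectors and parity classes, let $u\to p_\infty$, and define $L$ and $Q$ by \eqref{eq:expand}. For every $\gamma>0$, typically
\[
L(y)\le(\phi(z)+\gamma)\sqrt{2\ell}\qquad\text{and}\qquad Q(y)\le(z\phi(z)+\gamma)\ell .
\]
\end{lemma}

\begin{proof}
It is enough to take $\gamma<1/2$ and prove the bounds with $\gamma$ replaced by an absolute multiple of $\gamma$.

\emph{Step 1: directions with small entries.} On $\Omega$, $1_{H_u}$ agrees with $F=1\{f\ge\theta\}$ for some $\theta$. The density of $P_\Omega$ is $1\pm\prod_k\eps_k$. Hence, for every polynomial $w$ of degree at most two, \eqref{eq:high} implies
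\[
|\ev_\Omega 1_{H_u}w-\ev Fw|\le q^{-1/4}\|w\|.
\]
In particular, $\ev F\to p_\infty<1/2$. So eventually $\theta>0$ and $F(\eps)+F(-\eps)\le1$. Let $v$ be a unit vector and $G=v^\top\eps$. Uniformly in $v$,
\begin{align*}
b^\top v&=\ev FG+o(1)\le zp_\infty+\ev(G-z)_++o(1),\\
v^\top Mv&=\ev F(G^2-1)+o(1)\le(z^2-1)p_\infty+\tfrac12\ev(G^2-z^2)_++o(1).
\end{align*}
The factor $1/2$ arises because $G^2$ is even, so $F$ may be replaced by $(F(\eps)+F(-\eps))/2\le1/2$. For standard normal $G$, the right-hand sides would be $\phi(z)+o(1)$ and $z\phi(z)+o(1)$. By the Lindeberg central limit theorem and $\ev G^4\le3$, there is a fixed $\delta>0$ such that eventually
\begin{equation}\label{eq:flat}
b^\top v\le\phi(z)+\gamma,\qquad v^\top Mv\le z\phi(z)+\gamma
\end{equation}
for all unit vectors $v$ with $\max_k|v_k|\le\delta$.

\emph{Step 2: removing influential coordinates.} Let $J$ be the set of $k$ for which $|b_k|$ or the Euclidean norm of row $k$ of $M$ exceeds $\gamma\delta$. Since $|b|^2+|M|_F^2\le1/2$, we have $|J|\le(\gamma\delta)^{-2}$. Obtain $\tilde b$ and $\tilde M$ by setting the entries, rows, and columns in $J$ to zero.

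If $|\tilde b|\ge\gamma$, then \eqref{eq:flat} applies to $v=\tilde b/|\tilde b|$. Thus $|\tilde b|\le\phi(z)+\gamma$ in every case. Because $L(y)\le\tilde b^\top y+|J|$, the bound on $L$ follows from \eqref{eq:tails}.

Let $\Lambda\ge0$ be the largest eigenvalue of $\tilde M$, with unit eigenvector $v$. If $\Lambda\ge\gamma$, then $v=\tilde Mv/\Lambda$ vanishes on $J$ and satisfies $\max_k|v_k|\le\delta$. Thus $\Lambda\le z\phi(z)+\gamma$ in every case. Moreover, $Q(y)-\frac12y^\top\tilde My$ is a sum of $|J|$ terms, each of which is a sign times a linear form of norm at most one. It is typically $O(\sqrt\ell)$.

\emph{Step 3: the remaining quadratic form.} Split the spectral decomposition of $\tilde M$ into $M_1+M_2+M_3$, according to whether the eigenvalues are above $\gamma$, in $[-\gamma,\gamma]$, or below $-\gamma$. Then $y^\top M_3y\le0$. Since $\tr\tilde M=0$, we have $|\tr M_2|=|\tr(M_1+M_3)|\le|\tilde M|_F^2/\gamma\le1/\gamma$. So \eqref{eq:hw} shows that typically $y^\top M_2y\le C\gamma\ell+O(\sqrt\ell)$.

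The range of $M_1$ has dimension at most $\gamma^{-2}$, so its unit sphere has a $\gamma$-net of bounded cardinality. Applying \eqref{eq:tails} to each point of the net shows that the projection of $y$ on this range typically has length at most $\sqrt{2\ell}/(1-\gamma)$. Hence typically $y^\top M_1y\le2\Lambda\ell/(1-\gamma)^2$. Adding these bounds completes the proof.
\end{proof}

The lower bound needs a weighted sum of signs that has a large atom at a very precisely prescribed quantile. The following lemma supplies it.

\begin{lemma}\label{l:tune}
Fix $\gamma\in(0,1/4)$ and an integer $r>3/\gamma$, and let $u_0\to p_\infty$. Eventually there exist an even $N\in[\eta^{-\gamma},2\eta^{-\gamma}]$, an integer $s$, and an integer-valued affine function $V$ of $N+r$ independent uniform signs, with positive coefficients, such that $(2s-N)/\sqrt N\to z$ and
\[
u_0-\eta\le P(B>s)+P(B=s)P(V>0)\le u_0,\qquad P(V=0)\ge c_0N^{-1/2}.
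\]
Here $B\sim\Bin(N,1/2)$ and $c_0>0$ is a constant.
\end{lemma}

\begin{proof}
Put $\Psi(x)=P(B>x)$ and $\psi(x)=P(B=x)$. I use two forms of the de Moivre--Laplace theorem (\citealp[VII.3]{feller68}; \citealp[XVI.4]{feller71}):
\begin{equation}\label{eq:dml}
\psi(x)\sim\frac2{\sqrt N}\,\phi\Bigl(\frac{2x-N}{\sqrt N}\Bigr),\qquad
\Psi(x)=1-\Phi\Bigl(\frac{2x+1-N}{\sqrt N}\Bigr)+o(N^{-1/2}).
\end{equation}
The first holds uniformly over integers with $|x-N/2|\le N^{3/5}$, and the second uniformly over all integers.

Define $s$ by $\Psi(s)\le u_0<\Psi(s-1)$ and let $t=(u_0-\Psi(s))/\psi(s)\in[0,1)$. With $x^*=(N-1+z_{u_0}\sqrt N)/2$, \eqref{eq:dml} gives $s=x^*+O(1)$ and then $t=s-x^*+o(1)$. For even $N$, this means that $t\equiv(1-z_{u_0}\sqrt N)/2+o(1)$ modulo one. As $N$ runs through the even integers in $[\eta^{-\gamma},2\eta^{-\gamma}]$, the number $z_{u_0}\sqrt N$ crosses an interval of diverging length in steps of size $o(1)$. We can therefore choose $N$ such that $t\to\frac32\cdot2^{-r}$.

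Set $t_0=2^rt-1\to1/2$. For $i=1,\dots,r$, let $x_i\in\{0,\dots,N\}$ be the smallest integer with $\Psi(x_i)\le t_{i-1}$, and put $t_i=t_{i-1}-\Psi(x_i)$. Then $0\le t_i<\psi(x_i)$.

Suppose $t_{i-1}>\eta$. Then $P(B\ge x_i)>\eta$, so $x_i\le N/2+\sqrt{N\ell/2}$ by Hoeffding's inequality. For $0\le x\le N/2+\sqrt{N\ell}$,
\[
\psi(x+1)/\psi(x)=(N-x)/(x+1)\ge1-O(\sqrt{\ell/N}).
\]
Since $\ell=O(\log N)$, each of the $\lceil N^{1/3}\rceil$ probabilities following $\psi(x_i)$ is eventually at least $\psi(x_i)/2$. Hence $t_i<\psi(x_i)\le2N^{-1/3}\Psi(x_i)\le2N^{-1/3}t_{i-1}$. The $t_i$ are nonincreasing, so eventually $t_r\le\eta\vee(2N^{-1/3})^r=\eta$.

Let $B'$ count the positive signs among the first $N$ signs. Let $\xi_1,\dots,\xi_r$ indicate which of the other $r$ signs are negative. Define
\[
V=B'+N+1-\sum_{i=1}^r\xi_i(x_i+N+1).
\]
If all $\xi_i$ vanish, then $V>0$. If only $\xi_i$ is nonzero, then $V=B'-x_i$. In all other cases $V<0$. Therefore
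\[
P(V>0)=2^{-r}\Bigl(1+\sum_{i=1}^r\Psi(x_i)\Bigr)=t-2^{-r}t_r\in[t-\eta,t],
\]
which proves the first claim. Finally, $t_0\to1/2$ implies $x_1=N/2+o(\sqrt N)$, so $P(V=0)\ge2^{-r}\psi(x_1)\ge c_0N^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}\textup{(ii)} and Corollary~\ref{c:level}]
Fix $\gamma\in(0,1/4)$.

\emph{Upper bound.} Take a maximizing $a$ from Lemma~\ref{l:reduce} and let $u=p+(1+2\gamma)\Delta$. By Lemma~\ref{l:sharp}, typically $\rho L(y)+Q(y)/q\le(1+\gamma)\Delta$. Then \eqref{eq:master} shows that typically $K1_{H_u}\ge p$. Applying \eqref{eq:sandwich} in both parity classes gives $S(p)\le p+(1+2\gamma)\Delta+O(\eta)$.

\emph{Construction for the lower bound.} Let $u_0=p-D$ and $u=p+(1-3\gamma)\Delta$, and take $N$, $s$, and $V$ from Lemma~\ref{l:tune}. Since $N\le2q^\gamma$, we can eventually choose a set $J$ of $N/2$ treated and $N/2$ control coordinates, assign $N+r$ other coordinates to $V$, and leave at least one coordinate unused. The coordinates in use are then independent uniform signs in each parity class. Put
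\[
B=\sum_{k\in J}1\{\eps_k=1\},\qquad Y=\sum_{k\in J}\tau_k\eps_k .
\]
Let $a$ be the vector of coefficients of $\eps$ in $B+\zeta V+\zeta^2Y+\zeta^3\sum_{k}2^{-k}\eps_k$. For sufficiently small $\zeta>0$, depending on $q$, this $a$ is generic and $f$ orders the cube first by $B$, then by $V$, and then by $Y$. Define
\[
A=\{B>s\}\cup\{B=s,V>0\},\qquad A'=\bigl\{B=s,\ V=0,\ Y\ge\sqrt{2(1-2\gamma)N\ell}\bigr\}.
\]
Both $A$ and $A\cup A'$ are upper level sets of $f$, and $u_0-\eta\le P_\Omega(A)\le u_0$.

To bound $P_\Omega(A')$, write $B=B_1+B_0$ and $Y=2(B_1-B_0)$, where $B_1$ and $B_0$ are the independent $\Bin(N/2,1/2)$ counts in the two halves of $J$. Let $w$ be the smallest integer with $w\ge\sqrt{2(1-2\gamma)N\ell}$ for which $w+2s$ is divisible by four. By the local limit in \eqref{eq:dml} and $s=N/2+O(\sqrt N)$,
\[
P(B=s,Y=w)=P\bigl(B_1=\tfrac s2+\tfrac w4\bigr)P\bigl(B_0=\tfrac s2-\tfrac w4\bigr)\ge\frac{c_1}Ne^{-w^2/(2N)}\ge\frac{c_2}N\eta^{1-2\gamma}
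\]
for positive constants $c_1,c_2$. Multiplying by $P(V=0)$ shows that $P_\Omega(A')$ is at least a constant multiple of $\eta^{1-\gamma/2}$. This eventually exceeds $u-u_0+\eta=O(\eta\ell)$. Hence
\begin{equation}\label{eq:nest}
A\cap\Omega\subset H_{u_0}\subset H_u\subset A\cup A'.
\end{equation}

\emph{Rejection on $H_u$.} On $H_{u_0}$, \eqref{eq:sandwich} and \eqref{eq:dev} show that typically $\hat p_a\le u_0+D=p$. It remains to consider $H_u\setminus H_{u_0}$, which is contained in $A'$.

Let $G=N^{-1/2}\sum_{k\in J}\eps_k$. By symmetry in the coordinates of $J$, the linear and quadratic parts of $1\{B>s\}$ on $\Omega$ are $L_0=\beta_1G$ and $Q_0=\beta_2(G^2-1)/2$, where
\[
\beta_1=\ev 1\{B>s\}G\to\phi(z),\qquad \beta_2=\frac N{N-1}\ev1\{B>s\}(G^2-1)\to z\phi(z).
\]
By \eqref{eq:nest}, $1_{H_u}$ and $1\{B>s\}$ differ on $\Omega$ only where $B=s$, an event of probability $o(1)$. By Bessel's inequality, the polynomials in \eqref{eq:expand} satisfy $\|L-L_0\|+\|Q-Q_0\|\to0$. Applying \eqref{eq:tails} to these differences shows that typically
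\[
L(y)\ge\beta_1Y/\sqrt N-o(\sqrt\ell),\qquad Q(y)\ge\beta_2Y^2/(2N)-o(\ell).
\]
On $A'$, this implies $\rho L(y)+Q(y)/q\ge(1-2\gamma-o(1))\Delta$. By \eqref{eq:sandwich} and \eqref{eq:master}, typically $\hat p_a\le p-(\gamma-o(1))\Delta\le p$ on $H_u\setminus H_{u_0}$. It follows that $S(p)\ge p+(1-3\gamma)\Delta-O(\eta)$. Since $\gamma$ is arbitrary and $\eta=o(\Delta)$, the theorem is proved.

For the corollary, apply the theorem at $p=\alpha-(1\pm\gamma)\Delta(\alpha)$. This gives $S(p)=\alpha\mp(\gamma+o(1))\Delta(\alpha)$, and $S$ is nondecreasing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:unbal}]
Take independent $N(0,1)$ treated and $N(0,\sigma^2)$ control variables. The sampling and permutation distributions of $\sqrt q\,T$ are asymptotically centered normal, and the ratio of the second variance to the first tends to $(c+\sigma^2)/(1+c\sigma^2)$ \citep{romano90}. Letting $\sigma\to0$ after $q\to\infty$ gives the lower bound.

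For the upper bound, let $\rho_0=(1-c)/(1+c)=\lim\rho$ and take a maximizing $a$. Fix a dyadic rational $u\in(p^c,1)$ and let $F$ indicate the $u2^q$ points of the whole cube with the largest values of $f$. As in \eqref{eq:sandwich}, $S(p)\le u+P(KF\le p)$.

Define $K_0$ like $K$, but with iid signs of mean $-\rho_0$ in place of $\tau^*$. Then \eqref{eq:eig} holds for $K_0$ with $(-\rho_0)^j$ in place of $\kappa_j$. By \eqref{eq:rec}, $\kappa_j\to(-\rho_0)^j$ for each fixed $j$. The bound on $\lambda_i$ in Lemma~\ref{l:eig}, with $i$ large and fixed, makes this convergence uniform over $j\le q/2$. Together with \eqref{eq:high}, it gives $\|KF-K_0F\|\to0$.

I now use reverse hypercontractivity \citep[Theorem~3.4]{morss06}. It states that if $(x_k,x'_k)$ are iid pairs of uniform signs with correlation $\rho_0$, and $A$ and $A'$ each have probability $u$, then
\[
P(x\in A,x'\in A')\ge u^{2/(1-\rho_0)}=u^{1+1/c}.
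\]
Since $K_0F(\eps)=\ev(F(x')\mid x=-\tau\eps)$, the average of $K_0F$ over any set of probability $u$ is at least $u^{1/c}$. Hence $P(K_0F<u^{1/c})<u$. Because $u^{1/c}>p$, we get $P(KF\le p)\le u+o(1)$. Let $u\downarrow p^c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:top} and \eqref{eq:lower}]
Fix a generic $a$, whose entries are necessarily distinct, and let $X=\tau a\eps$. Let $W(\eps)$ count the pairs $k\le q_1<l$ with $X_k<X_l$. Swapping the labels of such a pair increases $T$, so $|\G|\hat p(X)\ge1+W$. For $j\le\lceil q_0/2\rceil$, rejection therefore implies $W<q_0/2$. The difference $X_k-X_l=a_k\eps_k+a_l\eps_l$ has the sign of the term with the larger coefficient. Thus
\[
W(\eps)=\sum_{k=1}^qc_k1\{\eps_k=-1\},
\]
where $c_k$ counts the indices $l$ in the other sample with $a_l<a_k$. These weights satisfy $0\le c_k\le q_0$ and $\sum_kc_k=q_1q_0$.

Partition the indices into $q_1+1$ possibly empty blocks so as to minimize the sum of the squared block weights. I claim that any two blocks have combined weight at least $q_0$. If not, the lightest block has weight $w'<q_0/2$, and the total weight forces some block to have weight $w>q_0$. That block contains at least two positive weights, so it contains one with $0<c_k\le w/2$. Moving this index to the lightest block changes the sum of squares by $2c_k(c_k+w'-w)<0$, a contradiction.

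There are $2^{q_1}$ collections consisting of an even number of blocks. For each such collection $\mathcal I$, let $\eps^{\mathcal I}$ be $\eps$ with the signs in those blocks reversed. If $\mathcal I\ne\mathcal I'$, then $\eps^{\mathcal I}$ and $\eps^{\mathcal I'}$ are opposite on at least two blocks, so $W(\eps^{\mathcal I})+W(\eps^{\mathcal I'})\ge q_0$. The events $\{W(\eps^{\mathcal I})<q_0/2\}$ are therefore disjoint. They are also equally likely, so each has probability at most $2^{-q_1}$. By Lemma~\ref{l:reduce}, $S(j/|\G|)\le2^{-q_1}$.

For the lower bounds, consider \eqref{eq:model}. Give the first $r$ treated variables scale $\sigma$ and all other variables scale one. On the event $\{Z_1,\dots,Z_r>0\}$, for all large $\sigma$, every relabeling that moves one of these $r$ variables to the control sample decreases $T$. The remaining relabelings make up a fraction $\pi_r$ of $\G$. Fatou's lemma gives \eqref{eq:lower}. The case $r=q_1$, where $\pi_r=1/|\G|$, shows that the bound $2^{-q_1}$ is tight.

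Finally, take $r=q_1-1$ and change the scale of the last treated variable to $1/\sigma$. On the same event, almost surely for all large $\sigma$, $|\G|\hat p(X)$ equals one plus the number of controls with $Z_k>0$. The supremum in the theorem is therefore at least $2^{1-q_1}P(\Bin(q_0,1/2)\le j-1)$. This exceeds $2^{-q_1}$ if $j>\lceil q_0/2\rceil$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:closed}]
The proof refines the tournament argument behind factor-of-two bounds such as that of \citet{bcrt21}. Fix a generic $a$, a parity class $\Omega$, and $p<1/2$. Let $(\eps,\omega)$ be uniform on $\Omega\times[0,1]$, and order this space first by $f$ and then by $\omega$. Let $\eps'=\tau^*\tau\eps$ and let $\omega'$ be an independent copy of $\omega$. The two points $(\eps,\omega)$ and $(\eps',\omega')$ are exchangeable and almost surely not tied. Let $\tilde p\le\hat p_a$ be the conditional probability, given the first point, that the second point is larger. For a set $A\subset\Omega\times[0,1]$, put $h_A=P(A\mid\eps)$. Exchangeability gives
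\[
\ev\,\tilde p1_A\ge\tfrac12P(\text{both points lie in }A)=\tfrac12\ev\,h_AKh_A,
\]
with equality if $A$ is an upper set.

Let $R=\{\tilde p\le p\}$ have probability $r>0$, and let $H$ be an upper set of probability $u<r$. I claim that, for $A\in\{R,H\}$,
\[
|\ev\,h_AKh_A-P(A)^2|\le\nu P(A).
\]
By \eqref{eq:eig}, the left side is at most $\lambda_1\operatorname{Var}h_A\le\lambda_1P(A)$, so Lemma~\ref{l:eig} settles the case $d>0$. If $d=0$, the map $(\eps,\omega)\mapsto(-\eps,1-\omega)$ preserves $\Omega\times[0,1]$, reverses the order, and sends $\tilde p$ to $1-\tilde p$. It follows that $r\le1/2$ and $h_A(\eps)+h_A(-\eps)\le1$. In this case $\kappa_j=0$ for odd $j$, so $h_A$ can be replaced by its even part. That part lies in $[0,1/2]$ and has variance at most $P(A)/2$, which proves the claim.

By the definition of $R$, $\ev(p-\tilde p)1_R\ge\ev(p-\tilde p)1_H$. Combining the two displays gives $p(r-u)\ge\frac12(r^2-\nu r)-\frac12(u^2+\nu u)$, that is,
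\[
p\ge\frac{r+u}2\Bigl(1-\frac\nu{r-u}\Bigr).
\]
Choose $u=0$ if $r\le2\nu$ and $u=r-\sqrt{2\nu r}$ otherwise. This yields $p\ge p_0(r)$. The formula for $p_0$ is strictly increasing, so $p=p_0(\alpha)$ forces $r\le\alpha$. Thus $P_\Omega(\hat p_a\le p_0(\alpha))\le\alpha$ in both parity classes, and Lemma~\ref{l:reduce} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:cluster}]
The function $\hat p$ is invariant to common shifts and to positive rescaling. It is locally constant outside finitely many hyperplanes, and these have probability zero under $X$. If $\theta_1=\theta_0$, the portmanteau theorem therefore gives $P(\hat p(\hat\theta_n)\le p)\to P(\hat p(X)\le p)\le S(p)$. Lemma~\ref{l:reduce} provides an $X$ with equality. If $\theta_1>\theta_0$, then with probability tending to one every treated estimate exceeds every control estimate, in which case $\hat p(\hat\theta_n)=1/|\G|$.
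\end{proof}

\end{document}
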